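\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assume}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\calB}{\mathcal B}
\newcommand{\calV}{\mathcal V}
\newcommand{\calW}{\mathcal W}
\newcommand{\calX}{\mathcal X}
\newcommand{\llb}{\lambda_{\mathrm{LB}}}
\newcommand{\lslb}{\lambda_{\mathrm{SLB}}}
\newcommand{\lsub}{\lambda_{\mathrm{SUB}}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the Sirkovi\'c--Kressner interpolation theorem\\
for subspace eigenvalue bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

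\begin{document}
\maketitle

\begin{abstract}
Sirkovi\'c and Kressner bound the smallest eigenvalue of an affinely
parametrized Hermitian matrix from below by combining Ritz vectors with a linear
program. Their main theorem states that this bound has the correct gradient at
an interior sample, provided that the coefficients are differentiable there, the
eigenvalue is simple, the program is nondegenerate, no more Ritz vectors are
used than eigenvectors per sample, and a second spectral gap is open. We give a
short, self-contained proof that does not need the last hypothesis. It rests on
one inequality for the multipliers of the linear program. The same inequality
yields their convergence theorem. In fact, for a fixed matrix family with
continuous coefficients and an everywhere simple smallest eigenvalue on a
compact domain, the bounds based on one Ritz vector are exact once the samples
are dense enough.
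\end{abstract}

\noindent\textbf{Keywords.} parameter-dependent eigenvalue problem, Hermite
interpolation, Successive Constraint Method, Ritz value, Lagrange multiplier

\section{Introduction}

Let $D\subset\R^P$ be compact and let $A(\mu)\in\C^{N\times N}$, $\mu\in D$, be
a family of Hermitian matrices. We study how accurately the function
\[
  \lambda(\mu):=\lambda_{\min}(A(\mu)),\qquad \mu\in D,
\]
is enclosed by bounds built from eigenpairs at a few samples
$\mu_1,\dots,\mu_J$. The following structure is assumed throughout.

\begin{assume}[Affine decomposition]
There are Hermitian matrices $A_1,\dots,A_Q$ and a map
$\theta=(\theta_1,\dots,\theta_Q)^T:D\to\R^Q$ with
$A(\mu)=\theta_1(\mu)A_1+\dots+\theta_Q(\mu)A_Q$.
\end{assume}

The Successive Constraint Method (SCM) of Huynh, Rozza, Sen and
Patera~\cite{HRSP} bounds $\lambda$ from below by the value of a linear program
(LP). This bound is exact at the samples, but it can have corners there.
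Sirkovi\'c and Kressner~\cite{SK} collect $\ell$ eigenvectors per sample in a
subspace and use $r$ Ritz vectors to define bounds
$\lslb\le\lambda\le\lsub$. Their main theorem~\cite[Theorem~3.6]{SK} is the
Hermite interpolation property
\[
  \nabla\lslb(\mu_i)=\nabla\lambda(\mu_i).
\]
It assumes that the LP is nondegenerate, $r\le\ell$, the sample $\mu_i$ is
interior, $\theta$ is differentiable at $\mu_i$, $\lambda(\mu_i)$ is simple, and
the $r$th and $(r+1)$st eigenvalues of $A(\mu_i)$ differ. A companion
result~\cite[Theorem~3.7]{SK} asserts exponential convergence for $r=\ell=1$,
Chebyshev samples, and analytic one-parameter families with $\lambda$ simple
everywhere. All our references to~\cite{SK} concern the arXiv version of April
2015.

In~\cite{SK}, the validity of $\lslb$ comes from a perturbation theorem of Li
and Li~\cite{LL} and a monotonicity lemma. Interpolation then requires the
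derivative formula for simple eigenvalues, interpolation results for two upper
bounds, a neighbourhood lemma that follows the Ritz space as $\mu$ varies, and
perturbation theory for invariant subspaces. The closest later treatment we know
is by Manucci, Mengi and Guglielmi~\cite[Theorem~2]{MMG}. They use a slightly
different LP and already state interpolation for their variant without the
second gap condition. Their argument keeps the Li--Li theorem and two lemmas
of~\cite{SK}, and takes the interpolation property of Ritz values
from~\cite{KMMM}. After evaluating the ingredients of the bound at the samples,
it appeals to continuity of the LP value and differentiates the formula for the
bound.

Our proof starts from the observation that two orthogonal vectors cannot both be
close to the same eigenvector. Summing this fact over the samples, with the LP
multipliers as weights, gives an explicit estimate of the gap that enters
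$\lslb$, valid at every $\mu$. It is then easy to trap $\lslb$, $\lambda$ and
$\lsub$ within $O(\|\mu-\mu_i\|^2)$ of one Rayleigh quotient, and this quotient
is the only function we differentiate. No continuity of Ritz vectors is needed.
Beyond elementary linear algebra, the proof uses only the Courant--Fischer
principle and the existence of an optimal basis for an LP.

Section~\ref{sec:bounds} recalls the bounds. Section~\ref{sec:gap} derives the
gap estimate, and Section~\ref{sec:interp} proves the interpolation theorem
without the second gap condition. Section~\ref{sec:conv}, which is not needed
for interpolation, deduces the convergence theorem from the same estimate. It
also shows that an intermediate claim in the original convergence proof can
fail.

\section{Subspace bounds}\label{sec:bounds}

The constructions in this section are those of~\cite{HRSP,SK}. Norms are
Euclidean or spectral, $\preceq$ is the semidefinite order, and we often omit
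the argument $\mu$. Let $C_J=\{\mu_1,\dots,\mu_J\}\subset D$. We write
$\lambda_j=\lambda_j^{(1)}\le\dots\le\lambda_j^{(N)}$ for the eigenvalues of
$A(\mu_j)$ and $v_j=v_j^{(1)},\dots,v_j^{(N)}$ for corresponding orthonormal
eigenvectors, and we set $\gamma_j:=\lambda_j^{(2)}-\lambda_j\ge0$.

\subsection{Successive Constraint Method}

Let $\calB:=\prod_{q=1}^Q[\lambda_{\min}(A_q),\lambda_{\max}(A_q)]$. The SCM
bound is
\begin{equation}\label{eq:lp}
  \llb(\mu):=\min\big\{\theta(\mu)^Ty:\ y\in\calB,\
  \theta(\mu_j)^Ty\ge\lambda_j\text{ for }j=1,\dots,J\big\}.
\end{equation}
For a unit vector $x$, the point $R(x):=(x^*A_qx)_{q=1}^Q$ is feasible and
$\theta(\mu)^TR(x)=x^*A(\mu)x$. Hence $\llb\le\lambda$, with equality at the
samples.

An LP over a nonempty bounded polyhedron has an \emph{optimal
basis}~\cite[Section~11.1]{Sch}. This consists of an optimal vertex $y_\mu$ and
$Q$ of the constraints, written as $\Theta y\ge\psi$, such that $\Theta$ is
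invertible and
\[
  \Theta y_\mu=\psi,\qquad p:=\Theta^{-T}\theta(\mu)\ge0.
\]
Fix any optimal basis for each $\mu$. The \emph{multiplier} $c_j=c_j(\mu)\ge0$
is the entry of $p$ that belongs to the constraint of the $j$th sample, or $0$
if that constraint is not in the basis. Dropping the nonnegative box terms from
the identity $\theta(\mu)^Tz-\llb=p^T(\Theta z-\psi)$ gives
\begin{equation}\label{eq:dual}
  \theta(\mu)^Tz-\llb\ \ge\ \sum_{j=1}^Jc_j\big(\theta(\mu_j)^Tz-\lambda_j\big),
  \qquad z\in\calB.
\end{equation}

We call~\eqref{eq:lp} \emph{nondegenerate} if exactly $Q$ of its $2Q+J$
constraints are active at each vertex. The basis then consists of all
constraints active at $y_\mu$. This is the standing assumption
of~\cite[Section~3.2.1]{SK}, phrased there in terms of a simple polytope without
degenerate facets. We impose it only in Theorem~\ref{thm:main}.

\subsection{Upper and lower bounds from Ritz vectors}

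Fix $1\le r\le\ell<N$ and let $\calV:=\spn\{v_j^{(k)}:j\le J,\ k\le\ell\}$. Let
$\nu_1\le\dots\le\nu_r$ be the smallest Ritz values of $A(\mu)$ in $\calV$, and
let $U=[u_1,\dots,u_r]$ contain any corresponding orthonormal Ritz vectors. Thus
$u_k\in\calV$ and $A(\mu)u_k-\nu_ku_k\perp\calV$. Complete $U$ to a unitary
matrix $[U,U_\perp]$. The upper bound and the residual norm are
\[
  \lsub:=\nu_1,\qquad
  \rho:=\|U_\perp^*A(\mu)U\|=\|A(\mu)U-U\diag(\nu_1,\dots,\nu_r)\|.
\]

Put $V_j:=[v_j^{(1)},\dots,v_j^{(\ell)}]$,
$\Lambda_j:=\diag(\lambda_j^{(1)},\dots,\lambda_j^{(\ell)})$ and
$G_j:=\lambda_j^{(\ell+1)}I-\Lambda_j\succeq0$, and define
\begin{equation}\label{eq:beta}
  \beta_j:=\lambda_{\min}\big(\Lambda_j-\lambda_jI+V_j^*UU^*V_jG_j\big).
\end{equation}
The proof of Lemma~\ref{lem:gap} shows that this matrix has real eigenvalues.
Let $\widetilde\psi$ arise from $\psi$ by replacing the right-hand side
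$\lambda_j$ of each sample constraint with $\lambda_j+\beta_j$, and set
\begin{equation}\label{eq:eta}
  \eta:=\theta(\mu)^T\Theta^{-1}\widetilde\psi
  =p^T\widetilde\psi=\llb+\sum_{j=1}^Jc_j\beta_j.
\end{equation}
The lower bound is $\lslb:=F(\lsub,\eta,\rho)$, where
\[
  F(a,b,\sigma):=\min(a,b)-\frac{2\sigma^2}{|a-b|+\sqrt{|a-b|^2+4\sigma^2}}
  =\lambda_{\min}\begin{bmatrix}a&-\sigma\\-\sigma&b\end{bmatrix}
\]
and the fraction is read as $0$ if $\sigma=0$. The first expression shows that
\begin{equation}\label{eq:quad}
  F(a,b,\sigma)\ge a-\frac{\sigma^2}{b-a}\qquad\text{if }b>a.
\end{equation}

\section{Multiplier approach}

\subsection{A lower bound for the gap}\label{sec:gap}

We begin with a known comparison with a $2\times2$ matrix; see Kostrykin,
Makarov and Motovilov~\cite[Lemma~1.1]{KMM}.

\begin{lemma}\label{lem:two}
Let $H$ be Hermitian and $[X,X_\perp]$ unitary. If $X^*HX\succeq aI$,
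$X_\perp^*HX_\perp\succeq bI$ and $\|X_\perp^*HX\|\le\sigma$, then
$\lambda_{\min}(H)\ge F(a,b,\sigma)$.
\end{lemma}
\begin{proof}
A unit vector $z=Xx+X_\perp w$ satisfies
$z^*Hz\ge a\|x\|^2-2\sigma\|x\|\|w\|+b\|w\|^2\ge F(a,b,\sigma)$.
\end{proof}

The next lemma contains our main tool, inequality~\eqref{eq:gap}. On the way we
reprove the validity of the bounds and the variational description of $\beta_j$
from~\cite[Lemma~3.2]{SK}.

\begin{lemma}\label{lem:gap}
For every $\mu\in D$ we have $\lslb\le\lambda\le\lsub$, $\eta\ge\llb$, and
\begin{equation}\label{eq:gap}
  \eta-\lsub\ \ge\ \sum_{j=1}^Jc_j\gamma_j-2(\lsub-\llb).
\end{equation}
\end{lemma}
\begin{proof}
Let $\tau_j:=\lambda_j^{(\ell+1)}-\lambda_j$. The matrix
$T_j:=\tau_jI-V_jG_jV_j^*$ is $A(\mu_j)-\lambda_jI$ with its eigenvalues capped
at $\tau_j\ge\gamma_j$. Therefore
\[
  \gamma_j(I-v_jv_j^*)\preceq T_j\preceq A(\mu_j)-\lambda_jI.
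\]
The matrix in~\eqref{eq:beta} equals
$\tau_jI-(V_j^*U_\perp)(U_\perp^*V_jG_j)$. Exchanging the two factors preserves
the nonzero eigenvalues of their product and makes it positive semidefinite.
Hence
\[
  \beta_j=\min\{x^*T_jx:\ U^*x=0,\ \|x\|=1\}\ge0.
\]
For every such $x$, \eqref{eq:eta} and~\eqref{eq:dual} with $z=R(x)$ give
$\llb\le\eta\le x^*A(\mu)x$. Lemma~\ref{lem:two} with $X=U$ now yields
$\lslb\le\lambda$, and $\lambda\le u_1^*A(\mu)u_1=\lsub$ is clear.

Let $x$ attain the minimum $\beta_j$. Since $x$ and $u_1$ are orthonormal,
Bessel's inequality gives
\begin{equation}\label{eq:fan}
  \beta_j+\big(u_1^*A(\mu_j)u_1-\lambda_j\big)
  \ge\gamma_j\big(2-|v_j^*x|^2-|v_j^*u_1|^2\big)\ge\gamma_j.
\end{equation}
Multiply by $c_j$ and sum over $j$. By~\eqref{eq:eta} and~\eqref{eq:dual} with
$z=R(u_1)$, we obtain $(\eta-\llb)+(\lsub-\llb)\ge\sum_jc_j\gamma_j$, which
is~\eqref{eq:gap}.
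\end{proof}

Step~\eqref{eq:fan} is the two-vector case of Fan's minimum
principle~\cite{Fan}, applied to $T_j$.

\subsection{Interpolation results}\label{sec:interp}

The following theorem contains~\cite[Theorem~3.6]{SK}, which additionally
assumes $\lambda_i^{(r+1)}>\lambda_i^{(r)}$. In its proof, the observation that
the $i$th constraint stays active near $\mu_i$ comes from~\cite{SK}, and the
residual estimate is in the spirit of the Davis--Kahan $\sin\theta$
theorem~\cite{DK}.

\begin{theorem}\label{thm:main}
Let $1\le r\le\ell$ and let the LP~\eqref{eq:lp} be nondegenerate. Suppose that
$\mu_i\in C_J$ is an interior point of $D$, that $\theta$ is differentiable at
$\mu_i$, and that $\lambda_i$ is simple. Put $a(\mu):=v_i^*A(\mu)v_i$. Then, as
$\mu\to\mu_i$,
\begin{equation}\label{eq:sandwich}
  a(\mu)-O(\|\mu-\mu_i\|^2)\le\lslb(\mu)\le\lambda(\mu)\le\lsub(\mu)\le a(\mu).
\end{equation}
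In particular, $\lslb$, $\lambda$ and $\lsub$ agree at $\mu_i$, are
differentiable there, and satisfy
\[
  \nabla\lslb(\mu_i)=\nabla\lambda(\mu_i)=\nabla\lsub(\mu_i).
\]
\end{theorem}
\begin{proof}
Write $B:=A(\mu_i)$, $E:=A(\mu)-B$ and $\varepsilon:=\|E\|=O(\|\mu-\mu_i\|)$.
Simplicity means $\gamma_i>0$. In view of Lemma~\ref{lem:gap} and
$v_i\in\calV$, only the first inequality in~\eqref{eq:sandwich} needs proof.

\emph{The gap.} As a minimum over finitely many vertices, $\llb(\mu)$ tends to
$\lambda_i$. So does $a(\mu)$, and hence $\lsub-\llb\to0$. A vertex $y$ with
$\theta(\mu_i)^Ty>\lambda_i$ is not optimal for $\mu$ near $\mu_i$. By
nondegeneracy, the $i$th sample constraint is then in the basis, and
$\Theta^{-T}\theta(\mu_i)$ is the corresponding coordinate vector. There are
only finitely many matrices $\Theta$, so $c_i(\mu)\to1$. Thus~\eqref{eq:gap}
gives
\begin{equation}\label{eq:localgap}
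  \eta-\lsub\ge\gamma_i/2\qquad\text{near }\mu_i.
\end{equation}

\emph{The residual.} Let $\calX$ be the span of all eigenvectors of $B$ that lie
in $\calV$, and let $\calW:=\calV\cap\calX^\perp$. A nonzero $w\in\calW$ is
orthogonal to $v_i^{(1)},\dots,v_i^{(r)}$ and is not an eigenvector of $B$, so
$w^*Bw>\lambda_i^{(r)}\|w\|^2$. Hence there is $g>0$, independent of $\mu$, with
$w^*Bw\ge(\lambda_i^{(r)}+2g)\|w\|^2$ on $\calW$.

Let $\varepsilon\le g$ and $k\le r$. The Courant--Fischer principle, with the
trial space $\spn\{v_i^{(1)},\dots,v_i^{(r)}\}\subseteq\calV$, gives
$\nu_k\le\lambda_i^{(r)}+g$. Split $u_k=x+w$ with $x\in\calX$ and $w\in\calW$.
Since $w\in\calV$ and $Bx\in\calX$,
\[
  0=w^*(A(\mu)-\nu_kI)u_k=w^*(B-\nu_kI)w+w^*Eu_k\ge g\|w\|^2-\varepsilon\|w\|,
\]
so $\|w\|\le\varepsilon/g$. The residual of $u_k$ is the component of
$A(\mu)u_k=Bx+Bw+Eu_k$ orthogonal to $\calV$. As $Bx\in\calV$, its norm is at
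most $(\|B\|/g+1)\varepsilon$. Therefore $\rho=O(\varepsilon)$.

\emph{Conclusion.} Apply Lemma~\ref{lem:two} to $A(\mu)$ with $X=v_i$,
$a=a(\mu)\le\lambda_i+\varepsilon$, $b=\lambda_i+\gamma_i-\varepsilon$ and
$\sigma=\varepsilon$. For $\varepsilon\le\gamma_i/4$ we have
$b-a\ge\gamma_i/2$, so~\eqref{eq:quad} gives
$\lsub\ge\lambda\ge a(\mu)-2\varepsilon^2/\gamma_i$. Using~\eqref{eq:quad} once
more, now with~\eqref{eq:localgap}, we find
\[
  \lslb\ge\lsub-\frac{2\rho^2}{\gamma_i}
  \ge a(\mu)-\frac{2(\varepsilon^2+\rho^2)}{\gamma_i}=a(\mu)-O(\varepsilon^2).
\]
This proves~\eqref{eq:sandwich}, including at $\mu=\mu_i$. The statement on
gradients follows because $a$ is differentiable at $\mu_i$.
\end{proof}

\begin{remark}\label{rem:mmg}
The variant in~\cite{MMG} replaces $\eta$ by
\[
  \eta_*:=\min\{\theta(\mu)^Ty:\ y\in\calB,\
  \theta(\mu_j)^Ty\ge\lambda_j+\beta_j\text{ for all }j\}.
\]
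For this variant the proof is shorter still and does not need nondegeneracy. The
point $R(x)$ is feasible for each unit $x$ with $U^*x=0$, so the bound is valid
by Lemma~\ref{lem:two}. Since
$u_1^*Bu_1\le a(\mu)+\varepsilon\le\lambda_i+2\varepsilon$,
inequality~\eqref{eq:fan} gives $\beta_i\ge\gamma_i-2\varepsilon$. The $i$th
constraint and the boundedness of $\calB$ then yield
$\eta_*\ge\lambda_i+\gamma_i-O(\|\mu-\mu_i\|)$. This
implies~\eqref{eq:localgap} for $\eta_*$, and the other two steps are unchanged.
\end{remark}

\subsection{A priori convergence}\label{sec:conv}

Consider analytic coefficients $\theta_q$ on $D=[-1,1]$, an everywhere simple
smallest eigenvalue, the Chebyshev nodes $\mu_j=\cos\frac{(2j-1)\pi}{2J}$, and
$r=\ell=1$. In this setting, \cite[Theorem~3.7]{SK} states that
\begin{equation}\label{eq:exp}
  \lsub-\lambda\le C\omega^{-2J},\qquad\lambda-\lslb\le C\omega^{-2J},
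\end{equation}
with $C$ independent of $J$ and $\mu$. The admissible rates $\omega>1$ are
determined by the region of analyticity of the eigenvector. The proof given
there relies on a positive lower bound for $\eta-\lsub$ that is uniform in $\mu$
and in large $J$. Such a bound need not exist.

\begin{example}
Let $\theta(\mu)=(1,\mu)^T$ and
\[
  A(\mu)=\begin{bmatrix}1&0\\0&-1\end{bmatrix}
  +\mu\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
  \lambda(\mu)=-\sqrt{1+\mu^2}.
\]
Take an even number of Chebyshev nodes, so that $0\notin C_J$ and $\calV=\C^2$.
The constraints of~\eqref{eq:lp} are bounded by distinct tangents to the unit
circle, so the LP is nondegenerate. At $\mu=0$, the box constraint $y_1\ge-1$ is
active and has normal $\theta(0)$. Hence all $c_j$ vanish, and
$\eta(0)=-1=\lsub(0)$ for every even $J$.
\end{example}

The estimates~\eqref{eq:exp} are nevertheless true. They are a special case of
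the following result.

\begin{theorem}\label{thm:conv}
Let $\theta$ be continuous on the compact set $D\subset\R^P$, let $\lambda(\mu)$
be simple for all $\mu\in D$, and let $r=1\le\ell$. Suppose that the sample sets
satisfy $\max_{\mu\in D}\dist(\mu,C_J)\to0$ as $J\to\infty$. Then there is $J_0$
such that
\[
  \lslb=\lambda=\lsub\quad\text{on }D\qquad\text{for all }J\ge J_0.
\]
Moreover, for each $\omega>1$, \eqref{eq:exp} holds with a constant $C$
independent of $J$ and $\mu$. Both $J_0$ and $C$ may depend on the sample sets
and on the affine family, in particular on $N$.
\end{theorem}
\begin{proof}
Let $\gamma>0$ be the minimum over $D$ of the gap between the two smallest
eigenvalues. Let $K>0$ bound $|\theta(\xi)^Tz-\lambda(\xi)|$ for $\xi\in D$ and
$z\in\calB$, and put $m(\mu):=\sum_jc_j(\mu)$. We claim that, for each fixed
$t>0$ and all large $J$,
\begin{equation}\label{eq:claim}
  t(\lambda-\llb)\le Km\qquad\text{on }D.
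\end{equation}
Otherwise, for infinitely many $J$ there is a point $\mu$ where this fails.
Along a subsequence, the corresponding vertices $y_\mu$ converge to some
$\bar y\in\calB$. Since the samples become dense, their constraints imply
$\theta(\xi)^T\bar y\ge\lambda(\xi)$ for all $\xi\in D$. The points
$z:=y_\mu+t(y_\mu-\bar y)$ eventually lie in the box $\calB$, because each
coordinate of $z$ tends to that of $\bar y$ and lies on the same side of it as
the coordinate of $y_\mu$. Then~\eqref{eq:dual} gives
\[
  -Km\le\theta(\mu)^Tz-\llb=t\big(\llb-\theta(\mu)^T\bar y\big)
  \le-t(\lambda-\llb),
\]
a contradiction. This proves~\eqref{eq:claim}.

Let $v(\mu)$ be a unit eigenvector for $\lambda(\mu)$. By simplicity, its span
depends continuously on $\mu$. Choose a basis $v(\xi_1),\dots,v(\xi_n)$ of
$\spn\{v(\mu):\mu\in D\}$. It remains a basis when each $\xi_k$ is replaced by a
sufficiently close sample. For large $J$, the space $\calV$ therefore contains
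every $v(\mu)$, so that $\lsub=\lambda$, $\rho=0$ and
$\lslb=\min(\lambda,\eta)$. By~\eqref{eq:gap} and~\eqref{eq:claim} with
$t=2K/\gamma$,
\[
  \eta-\lambda\ge\gamma m-2(\lambda-\llb)\ge0.
\]
Hence $\lslb=\lambda$ for all $J$ beyond some $J_0$.

For each of the finitely many $J<J_0$, both errors are bounded on $D$, because
$\lslb\ge\min(\lsub,\eta)-\rho\ge\llb-\|A(\mu)\|$. This gives~\eqref{eq:exp}.
\end{proof}

\begin{remark}
The proof uses that $\calV$ eventually contains all $v(\mu)$, which may take
very many samples. If the box bound is nowhere exact, that is, if
\[
  e_0:=\min_{\mu\in D}\Big(\lambda(\mu)-\min_{z\in\calB}\theta(\mu)^Tz\Big)>0,
\]
then~\eqref{eq:gap} also supplies the uniform gap sought in~\cite{SK}, and with
it an estimate that does not use this effect. Keep the hypotheses of
Theorem~\ref{thm:conv}, and put $d:=\max_\mu\dist(v(\mu),\calV)$ and
$s:=\max_\mu\|A(\mu)-\lambda(\mu)I\|$. Testing with the projection of $v(\mu)$
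onto $\calV$ gives $\lsub-\lambda\le sd^2$. Consequently,
\[
  \rho^2\le\|(A(\mu)-\lambda I)u_1\|^2\le s(\lsub-\lambda)\le s^2d^2.
\]
Let $J$ be so large that~\eqref{eq:claim} holds with $t=4K/\gamma$.
Then~\eqref{eq:dual} gives $e_0\le(K+\gamma/4)m$. With
$\delta_0:=\gamma e_0/(4K+\gamma)$, inequality~\eqref{eq:gap} yields
$\eta-\lsub\ge\gamma m/2-2sd^2\ge2\delta_0-2sd^2$. By~\eqref{eq:quad},
\[
  \lsub-\lslb\le s^2d^2/\delta_0\qquad\text{whenever }2sd^2\le\delta_0.
\]
An approximation rate $d=O(\omega^{-J})$, such as the one obtained in~\cite{SK}
from Chebyshev interpolation, thus passes to both bounds in squared form.
\end{remark}

\section{Conclusions}

Writing $\eta$ in terms of the LP multipliers leads to the global gap
estimate~\eqref{eq:gap}. With this estimate, the interpolation theorem of
Sirkovi\'c and Kressner reduces to a comparison with one Rayleigh quotient, and
its hypothesis $\lambda_i^{(r+1)}>\lambda_i^{(r)}$ can be dropped. The same
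estimate proves their convergence theorem, including cases where the computed
gap vanishes. The constants in Theorem~\ref{thm:conv} come from compactness, and
we make no claim that they are uniform in the matrix size.

\end{document}
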